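\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,enumitem,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nbr}[1]{\left\|#1\right\|}

\title{Online Distillation Descends Supervision Complexity\\ and Transfers the Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student distilled from a sequence of teacher checkpoints tends to acquire the teacher's \emph{neural tangent kernel} (NTK), although it sees only predictions. We identify a mechanism that causes this. Let a teacher be trained with small label noise, and let a student fit each checkpoint with the least change of its weights. For any smooth architectures, the student then follows the gradient flow of the \emph{supervision complexity} of the teacher's increments. Up to a trace term, and for a small learning rate, this objective is a divergence between the two NTK matrices. The student thus receives about $n^2/2$ constraints from $n$ inputs. For deep tanh networks, one input per \emph{neuron} makes the teacher the only optimal function, and a locally attracting one, whereas every offline method needs one input per \emph{weight}. For quadratic networks in dimension $d$, we prove global convergence to the teacher from $d$ inputs, against $d(d+1)/2$ offline. We also prove a nearly quadratic separation for plain gradient descent from a random start, in polynomially many steps.
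\end{abstract}

\section{Introduction}

In knowledge distillation, a student network is trained on the predictions of a teacher~\citep{hinton}. \emph{Offline} distillation uses one trained teacher, while \emph{online} distillation uses the successive checkpoints of its training run~\citep{jin,harutyunyan}. \citet{harutyunyan} bounded the risk of a kernel student through the \emph{supervision complexity} $Y^\top K^{-1}Y$ of targets $Y$ under the student's NTK matrix $K$~\citep{jacot}. In their experiments, online distillation usually beat offline distillation on the same training set. It also brought the student's NTK closer to the teacher's, and this similarity tracked test accuracy when agreement on the training set did not.

A theory with a fixed kernel cannot account for these findings. If a linearized student interpolates each checkpoint in turn, its final function depends only on the last one. Three questions remain:
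\begin{itemize}[label=---,itemsep=0pt,topsep=2pt,leftmargin=16pt]
\item \emph{What does online distillation optimize?} An overparameterized student can fit every checkpoint exactly, so the loss does not say where it ends up.
\item \emph{Why is the NTK transferred?} No term of the loss involves a pair of examples. \citet{harutyunyan} close their paper with this problem.
\item \emph{Can checkpoints replace data?} Known separations concern the cost of learning sparse parities from fresh samples~\citep{panigrahi}. Can an online student learn a function that no offline method could infer from the same inputs?
\end{itemize}

We answer these questions for a teacher that has fit its data and continues to train with noise. The fluctuations of such a teacher have a covariance determined by its NTK. A student that follows them does not return to its old weights when the targets return to their old values. We show that these small displacements add up to gradient descent on supervision complexity (\S\ref{sec:dynamics}, Thm.~\ref{thm:law}). The quantity introduced as a generalization bound is therefore also the implicit objective of the algorithm. This has the following consequences:
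\begin{itemize}[label=---,itemsep=0pt,topsep=2pt,leftmargin=16pt]
\item \emph{Kernel transfer.} Among kernel matrices of a given trace, the objective is minimized exactly at a multiple of the teacher's NTK when checkpoints are frequent, and of its square root when they are rare (\S\ref{sec:transfer}).
\item \emph{One input per neuron.} For a generic tanh teacher of depth $L$ and width $m\le d$ on $\R^d$, a sample of $d+Lm+1$ inputs makes the teacher the only optimal function (Thm.~\ref{thm:deep}).
\item \emph{Recovery below the offline limit.} Every quadratic teacher is recovered from $d$ generic inputs, from every full-rank interpolating start and without regularization (Thm.~\ref{thm:quad}). For random orthonormal teachers, plain gradient descent succeeds on $2d$ inputs in polynomial time (Thm.~\ref{thm:gd}). The offline lower bounds hold regardless of computation (Prop.~\ref{prop:offline}).
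\end{itemize}

\textbf{Problem setting.}
Fix inputs $x_1,\dots,x_n$. The student $f_\theta$ and the teacher $g_\vartheta$ have scalar outputs and are smooth in their weights. Their architectures may differ. Let $F(\theta),G(\vartheta)\in\R^n$ be their predictions on the inputs, and let
\[
K_f=DF\,DF^\top,\qquad K_g=DG\,DG^\top
\]
be their NTK matrices. The teacher starts at weights $\vartheta_0$ that fit the labels, $G(\vartheta_0)=Y$, and we write $g=g_{\vartheta_0}$. It then runs gradient descent with label noise, a standard model of stochastic training~\citep{blanc,damian,li}:
\begin{equation}\label{eq:teacher}
\vartheta_{j+1}=\vartheta_j-\eta\,DG(\vartheta_j)^\top\big(G(\vartheta_j)-Y-\eps\xi_j\big)-\eta^2\eps^2\nabla R_g(\vartheta_j).
\end{equation}
The $\xi_j$ are independent and uniform on $\{\pm1\}^n$, and $R_g$ is an optional smooth regularizer. A checkpoint is taken every $s$ steps. The student sees only the predictions $Y_k=G(\vartheta_{sk})$, always on the same $n$ inputs.

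\section{Supervision complexity and the student's dynamics}\label{sec:dynamics}

We first treat a student that fits each checkpoint exactly (Thm.~\ref{thm:law}) and derive kernel transfer (Prop.~\ref{prop:transfer}). We then treat a student trained by gradient flow (Prop.~\ref{prop:temp}).

\subsection{Online distillation descends supervision complexity}

\citet{harutyunyan} model training from given weights as the minimum-norm change that fits the targets, computed for the linearized network. We keep this rule and drop the linearization. The student starts at any $\theta_0$ with $F(\theta_0)=Y$, such as the result of offline distillation, and sets
\begin{equation}\label{eq:student}
\theta_{k+1}\in\argmin_{\theta:\,F(\theta)=Y_{k+1}}\|\theta-\tilde\theta_k\|,\qquad \tilde\theta_k=\theta_k-s\eta^2\eps^2\nabla R_f(\theta_k).
\end{equation}
The smooth regularizer $R_f$ is again optional.

\begin{definition}[Expected supervision complexity]
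For random targets $Z\in\R^n$ with second moment $\Sigma$, the \emph{expected supervision complexity} under $K\succ0$ is $\E[Z^\top K^{-1}Z]=\Tr(K^{-1}\Sigma)$.
\end{definition}

The relevant targets are the increments $Y_{k+1}-Y_k$. To leading order in $\eps$, their stationary covariance is $s\eta^2\eps^2\Sigma$, where
\begin{equation}\label{eq:sigma}
\Sigma=K_g\,\frac{I-(I-\eta K_g)^s}{s\eta}\,\Big(I-\frac\eta2K_g\Big)^{-1}.
\end{equation}
Let $P_f=I-DF^\top K_f^{-1}DF$ be the projection onto the tangent space of the interpolation manifold $\{F=Y\}$, and define $P_g$ in the same way.

\begin{theorem}\label{thm:law}
Assume that the system
\begin{align}
\dot\theta&=-P_f\nabla_\theta\Big[\tfrac14\Tr\big(K_f(\theta)^{-1}\Sigma(\vartheta)\big)+R_f(\theta)\Big],\label{eq:sflow}\\
\dot\vartheta&=-P_g\nabla_\vartheta\Big[-\tfrac1{2\eta}\log\det\big(I-\tfrac\eta2K_g(\vartheta)\big)+R_g(\vartheta)\Big],\label{eq:tflow}
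\end{align}
started at $(\theta_0,\vartheta_0)$, has a solution on $[0,T]$ along which $K_f\succ0$ and $0\prec\eta K_g\prec2I$. Let $t_k=ks\eta^2\eps^2$. For every $\delta>0$ there is a constant $C$ such that, for all sufficiently small $\eps$, with probability at least $1-\delta$,
\[
\nbr{\theta_k-\theta(t_k)}+\nbr{\vartheta_{sk}-\vartheta(t_k)}\le C\eps\qquad\text{whenever }t_k\le T.
\]
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. Eq.~\eqref{eq:tflow} is the known drift of label noise towards flat minima~\citep{damian,li}. The new statement is \eqref{eq:sflow}. Every checkpoint is within $O(\eps)$ of the labels, yet the student moves a distance of order one among the networks that interpolate them.

The teacher's drift shrinks its kernel. The student's drift enlarges its kernel, in the directions in which the teacher fluctuates. The signs differ because a gradient step is normal to the level set at which it starts, whereas a minimum-norm step is normal to the level set at which it ends.

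\subsection{From supervision complexity to kernel transfer}\label{sec:transfer}

For $K\succ0$ and symmetric $K'$, define the divergence $\mathcal D(K,K')=\|K^{-1/2}(K-K')\|_F^2$. Expanding the square gives, for every $\rho>0$,
\begin{equation}\label{eq:identity}
\Tr(K_f^{-1}\Sigma)+\rho^{-2}\Tr K_f=\rho^{-2}\,\mathcal D\big(K_f,\rho\Sigma^{1/2}\big)+2\rho^{-1}\Tr\Sigma^{1/2}.
\end{equation}
Among kernel matrices of a given trace, the unique minimizer of the expected supervision complexity is therefore a multiple of $\Sigma^{1/2}$. For fixed $s$, we have $\Sigma^{1/2}\to K_g$ as $\eta\to0$. This leads to the flow
\begin{equation}\label{eq:frozen}
\dot\theta=-P_f\nabla_\theta\Big[\tfrac14\Tr\big(K_f^{-1}K_g^2\big)+R_f\Big],\qquad K_g=K_g(\vartheta_0).
\end{equation}

\begin{proposition}\label{prop:transfer}
Assume that $K_g\succ0$ and that \eqref{eq:frozen} has a solution on $[0,T]$ with $K_f\succ0$. Let $R_g=\kappa\|\vartheta-\vartheta_0\|^2$ and $\delta>0$. If $\kappa$ is large enough, then $\eta$ small enough, and then $\eps$ small enough, we have $\max_{t_k\le T}\|\theta_k-\theta(t_k)\|\le\delta$ with probability at least $1-\delta$. One may take $\kappa=0$ if the trace of the teacher's NTK is constant on $\{G=Y\}$.

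For $R_f=\Tr K_f/(4\rho^2)$, Eq.~\eqref{eq:frozen} is the gradient flow of $\mathcal D(K_f,\rho K_g)/(4\rho^2)$ on $\{F=Y\}$.
\end{proposition}

Neither regularizer gives the student information about the teacher. The first keeps the teacher from drifting away from $g$. The second is the usual flatness penalty, and it sets the scale of the student's kernel.

\textbf{The effect of checkpoint frequency.}
If $s\to\infty$ before $\eta\to0$, then $s\eta\Sigma\to K_g$. The preferred kernel is then a multiple of $K_g^{1/2}$, which has the teacher's eigenvectors but a flatter spectrum. Eq.~\eqref{eq:sigma} interpolates between the two cases.

\subsection{Extension: gradient flow at high temperature}

A related law holds for ordinary gradient flow when the targets are divided by a large temperature $\tau$. Let the student have a linear head, $F=H(w)a$, where $H(w)\in\R^{n\times m}$ holds the last-layer features and $w$ the hidden weights. Starting from $a=0$, it spends time $\tau$ on each checkpoint, running gradient flow in $(w,a)$ on
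\[
\tfrac12\|H(w)a-Y_k/\tau\|^2+\tfrac\lambda2\|a\|^2,\qquad\lambda\ge0.
\]

\begin{proposition}\label{prop:temp}
Let $(Y_k)$ be any bounded sequence with $\frac1k\sum_{j<k}Y_jY_j^\top\to S$, and let
\[
\Psi_\lambda(w;S)=\Tr\Big(\big(I-H(H^\top H+\lambda I)^{-1}H^\top\big)S\Big).
\]
Assume that $\dot w=-\frac12\nabla\Psi_\lambda(w;S)$, started at the student's initial weights, has a solution on $[0,T]$ along which $H^\top H+\lambda I\succ0$. As $\tau\to\infty$, the student's hidden weights at time $\tau^2t$ converge to this solution, uniformly in $t\in[0,T]$.
\end{proposition}

At $a=0$ the NTK is $K_f=HH^\top$. For $\lambda>0$ we get $\Psi_\lambda=\lambda\Tr((K_f+\lambda I)^{-1}S)$, the ridge form of expected supervision complexity. In offline distillation, $S=YY^\top$ has rank one. Suppose instead that a teacher with features $H_g$ applies \eqref{eq:teacher} to its head, with $R_g=0$, $K=H_gH_g^\top$ and $\eta K\prec2I$. Its residual is a stable linear autoregression, so for every $\eps>0$, almost surely,
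\begin{equation}\label{eq:head}
S=YY^\top+\eps^2\eta K(2I-\eta K)^{-1}.
\end{equation}
The range of this matrix is the whole column space of $H_g$.

\section{Sample complexity: a kernel transfer lens}\label{sec:samples}

The labels are $n$ numbers, while the NTK matrix has $n(n+1)/2$ entries. We now show that the additional entries determine the teacher away from the training set.

\subsection{Deep networks: one input per neuron}

Let the teacher and the student have the architecture
\[
h_0=x\in\R^d,\qquad h_\ell=\tanh(W_\ell h_{\ell-1})\in\R^m\quad(1\le\ell\le L),\qquad f(x)=a^\top h_L,
\]
with $m\le d$. It has $d+Lm+1$ neurons, counting inputs and output, and $p=md+(L-1)m^2+m$ weights. We consider the implicit objectives of both students of \S\ref{sec:dynamics}:
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item $\mathcal D(K_f,K_g)$ on $\{F=Y,\ K_f\succ0\}$, where all layers of both networks are trained;
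\item $\Psi_0(w;S)$ on $\{\operatorname{rank}H(w)=m\}$, with $S$ as in \eqref{eq:head} and the head fit to $Y$ by least squares.
\end{enumerate}

\begin{theorem}\label{thm:deep}
Let $d+Lm+1\le n\le p$. For Lebesgue-almost every $(\vartheta_0,x_1,\dots,x_n)$, we have $K_g\succ0$ and $\operatorname{rank}H_g=m$, and both objectives have the following properties. The teacher is a global minimizer. Every global minimizer computes $g$ on all of $\R^d$. Every global minimizer has a neighborhood from which the gradient flow converges to it exponentially fast.
\end{theorem}

For $n<p$, the interpolating networks near the teacher form a manifold of dimension $p-n$, and offline distillation stops at any point of it. Online distillation moves along this manifold to the teacher. For bounded depth and $m=\Theta(d)$, it needs $\Theta(\sqrt p)$ inputs. The convergence in Thm.~\ref{thm:deep} is local. In the next two results the student starts far from the teacher.

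\subsection{Quadratic networks: global convergence}

Let $g(x)=\frac12\|V^\top x\|^2$ and $f_W(x)=\frac12\|W^\top x\|^2$. The teacher has any width. The student has width at least $d$, and may be much narrower than the teacher.

\begin{theorem}\label{thm:quad}
Let $x_1,\dots,x_d$ be a basis of $\R^d$ with $x_i^\top x_j\ne0$ and $g(x_i)>0$ for all $i,j$. Let $R_f=R_g=0$. From every $W_0$ of rank $d$ that fits the labels, the solution of \eqref{eq:frozen} satisfies $W(t)W(t)^\top\to VV^\top$.

Consequently, for every $\delta>0$ there is $T$ such that, for small enough $\eta$ and then small enough $\eps$, the iterate of \eqref{eq:student} at $k=\lfloor T/(s\eta^2\eps^2)\rfloor$ satisfies $\|W_kW_k^\top-VV^\top\|_F\le\delta$ with probability at least $1-\delta$.
\end{theorem}

If $V\neq0$, the conditions hold almost surely for $d$ independent inputs with a density. The number $d$ is optimal. The checkpoints depend on the teacher only through the vectors $V^\top x_i$, so they say nothing about its weights outside the span of the inputs.

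\subsection{Plain gradient descent in polynomial time}

We now let the student take one gradient step per checkpoint, on all its weights, with no regularizer and no temperature. Let $d$ be even and $m=d/2$. Both networks have the form $\frac12\|W^\top x+b\|^2$ with $W\in\R^{d\times m}$, and the inputs are $\pm e_1,\dots,\pm e_d$.

Let $V_0,U_0\in\R^{d\times m}$ be independent, uniformly random matrices with orthonormal columns. The teacher starts at $(V_0,0)$ and runs \eqref{eq:teacher} with $R_g=0$. The student starts at $(W_0,0)$, where $W_0$ is $U_0$ with its rows rescaled by positive factors to fit the labels. This is the limit of offline gradient flow from $(U_0,0)$. It then runs
\begin{equation}\label{eq:gd}
\theta_{k+1}=\theta_k-\eta\,DF(\theta_k)^\top\big(F(\theta_k)-G(\vartheta_k)\big).
\end{equation}
We measure the risk $\mathcal R(f)=\E_{x\sim\mathcal N(0,I)}(f(x)-g(x))^2$. The predictor $\|x\|^2/4$, which uses no data, has risk $d/8$.

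\begin{theorem}\label{thm:gd}
There are absolute constants $c,c',C>0$ such that the following holds. Let $\eta=1/(2\sqrt d)$, $\eps=d^{-C}$ and $k=\lfloor c'\eps^{-2}d\log d\rfloor$. With probability $1-o(1)$ as $d\to\infty$,
\[
\mathcal R(f_{\theta_k})\le d^{1-c}\qquad\text{and}\qquad\|K_f(\theta_k)-K_g(\vartheta_0)\|_F\le d^{-c}\,\|K_g(\vartheta_0)\|_F.
\]
This remains true if the predictions shown to the student are rounded to $O(\log d)$ bits.
\end{theorem}

\subsection{Limits of offline distillation}

An \emph{offline method} is any measurable rule that maps the inputs and the values $g(x_i)$ to a predictor. This covers every loss, temperature, student and optimizer.

\begin{proposition}\label{prop:offline}
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item In the setting of Thm.~\ref{thm:deep}, fix any $n<p$ inputs and any offline method. The set of teachers that it recovers exactly has measure zero. The same holds for quadratic teachers, parametrized by $VV^\top\succ0$, when $n<d(d+1)/2$.
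\item In the setting of Thm.~\ref{thm:gd}, every offline method has expected risk at least $d/8-O(1)$. A method that chooses its own $n$ inputs, even adaptively, and reads $B$ bits of each prediction needs $nB=\Omega(d^2)$ to reach risk $d/16$ with constant probability.
\end{enumerate}
\end{proposition}

The separation is in the number of \emph{inputs}. The online student reads many predictions at each input, as it does in practice.

\section{Related work}

\textbf{Non-static teachers.}
Distillation from checkpoints appears in \citet{jin} and \citet{harutyunyan}. \citet{panigrahi} prove that an intermediate checkpoint reveals the support of a sparse parity, and \citet{gupta} obtain a similar gain from the teacher's hidden layer. Their comparisons with one-shot distillation rely on statistical-query hardness, since a few labels already determine a parity. \citet{xie} study models in which offline distillation speeds up training without changing its limit. In our setting the offline data do not determine the teacher, and the checkpoints help even though they form no easy-to-hard curriculum. Representations can also be transferred by an explicit loss~\citep{romero,subramaniam}, which requires access to the teacher's internal activations.

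\textbf{Drift along the interpolation manifold.}
The slow motion caused by label noise was studied by \citet{blanc}, \citet{damian} and \citet{li}, and we follow their point of view. The log-determinant in \eqref{eq:tflow} is the regularizer of \citet{damian}. \citet{xu} show that anisotropic label noise can lead SGD to sharper minima. These works concern a single network. To our knowledge, the law \eqref{eq:sflow} and its consequences for kernel transfer are new. Our averaging lemma uses the classical Poisson-equation method~\citep{benveniste}.

\textbf{Learning a kernel from many targets.}
\citet{nichol} interpret moving towards the solution manifolds of random tasks as descent on the expected squared distance to them. This is the closest intuition for Thm.~\ref{thm:law}. The square-root minimizer in \eqref{eq:identity} is familiar from multi-task feature learning~\citep{argyriou}. Prop.~\ref{prop:temp} adapts the standard elimination of a fast last layer~\citep{marion,takakura}. \citet{lyle} show that random auxiliary targets steer features to an eigenspace, and the flow behind Thm.~\ref{thm:gd} is the subspace rule of \citet{oja}.

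\textbf{Identifiability.}
\citet{fefferman} recovers generic tanh networks from their full input-output map. \citet{sontag} shows that $2p+1$ generic experiments identify $p$ analytic parameters. Thm.~\ref{thm:deep} needs far fewer inputs because it uses their pairs. The threshold $d(d+1)/2$ for learning quadratic networks from labels appears in \citet{gamarnik}. The argument that excludes spurious limits in Thm.~\ref{thm:quad} is a finite-dimensional version of an idea of \citet{chizat}.

\section{Conclusion and future work}

The noise in a teacher's training writes its NTK into the covariance of its checkpoints. A student that tracks the checkpoints descends their supervision complexity, which pulls its own kernel towards the teacher's. This can reduce the number of inputs to the square root of what offline distillation requires.

Several questions are left open. We prove only local convergence for deep networks, and we give no rate in Thm.~\ref{thm:quad}. For plain gradient training, we cover the high-temperature limit and the model of Thm.~\ref{thm:gd}, and we do not claim that \eqref{eq:sflow} describes it in general. Finally, our teachers have already fit their data. Experiments are needed to tell how much of the practical gain comes from this mechanism and how much from the early part of the teacher's trajectory.

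\appendix
\section{Proofs}\label{app:proofs}

We begin with an averaging lemma for a slow variable $z$ driven by a small, fast variable $\varphi$. We track its constants because Thm.~\ref{thm:gd} needs them. Unmarked matrix norms are operator norms.

\begin{lemma}\label{lem:avg}
Let $\xi_k$ be independent uniform sign vectors. Let $z_k,\varphi_k$ be vectors determined by $\xi_0,\dots,\xi_{k-1}$, with $\varphi_0=0$. Let $\Lambda\ge2$ bound all dimensions, and let $|\cdot|$ be a norm within a factor $\Lambda$ of the Euclidean norm. Let $\mathcal U$ be the $2/\Lambda$-neighborhood in this norm of a curve $\bar z$ on $[0,T]$ with $\bar z(0)=z_0$.

For $z\in\mathcal U$, let $A(z),B(z)$ be matrices and let $Q_z$ be a vector-valued quadratic form. Assume that they and their first derivatives in $z$ are bounded by $\Lambda$, and that $\|A\|\le1-1/\Lambda$. Assume that, until $z_k\notin\mathcal U$ or $\|\varphi_k\|>1/\Lambda$ first occurs,
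\begin{align*}
\|\varphi_{k+1}-A(z_k)\varphi_k-\eps B(z_k)\xi_k\|&\le\Lambda(\|\varphi_k\|+\eps)^2,\\
|z_{k+1}-z_k-Q_{z_k}(\varphi_k,\eps\xi_k)|&\le\Lambda(\|\varphi_k\|+\eps)^3.
\end{align*}
Let $\beta(z)=\E\,Q_z(\varphi,\xi)$, where $\varphi$ is centered, independent of $\xi$, and has covariance $C(z)=\sum_{j\ge0}A^jBB^\top(A^j)^\top$. Assume that $\dot{\bar z}=\beta(\bar z)$ and that $|D\beta(z)v|\le L_0|v|$ on $\mathcal U$.

Then there is $C_*=\mathrm{poly}(\Lambda,T,1/\delta)\,e^{L_0T}$ such that, for $\eps\le1/(\Lambda C_*)$, with probability at least $1-\delta$,
\[
\|\varphi_k\|+|z_k-\bar z(k\eps^2)|\le C_*\eps\qquad\text{for all }k\le T/\eps^2.
\]
\end{lemma}

\begin{proof}
Here $O(\cdot)$ hides factors polynomial in $\Lambda$, and $\E_k$ conditions on $\xi_0,\dots,\xi_{k-1}$. Stop the process at the first $k$ with $|z_k-\bar z(k\eps^2)|>1/\Lambda$. Up to that time, contraction of $A$ gives $\|\varphi_k\|=O(\eps)$ by induction. Hence $z_{k+1}-z_k=O(\eps^2)$.

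Put $\Xi_k=\varphi_k\varphi_k^\top-\eps^2C(z_k)$. Let $q_z$ be the linear map on symmetric matrices with $q_z(\varphi\varphi^\top)=Q_z(\varphi,0)$. Write $A=A(z_k)$. Since $C=ACA^\top+BB^\top$,
\[
\E_k[z_{k+1}-z_k]=\eps^2\beta(z_k)+q_{z_k}(\Xi_k)+O(\eps^3),\qquad\E_k\Xi_{k+1}=A\Xi_kA^\top+O(\eps^3).
\]
The corrector $\chi_k=\sum_{j\ge0}q_{z_k}(A^j\Xi_k(A^j)^\top)$ is $O(\eps^2)$. By the second identity, $\E_k\chi_{k+1}=\chi_k-q_{z_k}(\Xi_k)+O(\eps^3)$. Summing the increments of $z_k+\chi_k$ gives
\[
z_k=z_0+\eps^2\sum_{j<k}\beta(z_j)+M_k+O(\eps^2+k\eps^3),
\]
where $M_k$ is a martingale with increments $O(\eps^2)$. By Doob's inequality, $\max_{k\le T/\eps^2}|M_k|=O(\eps\sqrt{T/\delta})$ with probability at least $1-\delta$.

The sequence $\bar z(k\eps^2)$ satisfies the same identity without $M_k$ and with error $O(T\eps^2)$. The discrete Gronwall inequality gives the claimed bound up to and including the stopping time. Since $C_*\eps\le1/\Lambda$, the process is never stopped.
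\end{proof}

The second lemma computes the tangential effect of one step. Let $J=DF$, and let $\pi$ be the nearest-point projection onto $\{F=Y\}$. It is smooth near any compact subset of this manifold on which $K_f\succ0$. For $E\in\R^{n\times n}$, let $\mathcal T[E]=\sum_{i,j}E_{ij}\nabla^2F_i\nabla F_j$. For symmetric $E$, held fixed in the differentiation,
\begin{equation}\label{eq:T}
2\,\mathcal T[E]=\nabla\Tr(EK_f).
\end{equation}

\begin{lemma}\label{lem:step}
Let $z$ lie in such a compact set, and let $\theta=z+J(z)^\top u$ and $\theta'=\theta+J(\hat\theta)^\top v+r$. Here either $\hat\theta=\theta$ and $\iota=0$, or $\hat\theta=\theta'$ and $\iota=1$. If $u$, $v$ and $\theta'-\theta$ are $O(\alpha)$ and $r=O(\alpha^2)$, then as $\alpha\to0$,
\[
\pi(\theta')=z+P_f\Big(\mathcal T\big[v(u+\iota v)^\top\big]+r\Big)+O(\alpha^3),
\]
with $P_f$ and $\mathcal T$ evaluated at $z$.
\end{lemma}

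\begin{proof}
We have $\hat\theta-z=J(z)^\top(u+\iota v)+O(\alpha^2)$. Expanding $J(\hat\theta)$ around $z$ gives
\[
\theta'=z+J(z)^\top(u+v)+\omega,\qquad\omega=\mathcal T[v(u+\iota v)^\top]+r+O(\alpha^3)=O(\alpha^2).
\]
The point $\theta'-\omega$ lies in the normal space at $z$, so $\pi(\theta'-\omega)=z$. On the segment from it to $\theta'$, we have $D\pi=P_f(z)+O(\alpha)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:law}}

Let $e_j=G(\vartheta_j)-Y$. We apply Lemma~\ref{lem:avg} to blocks of $s$ teacher steps. The fast variable is $\varphi_k=e_{sk}$. The slow variable $z_k$ is the pair of projections of $\theta_k$ and $\vartheta_{sk}$ onto their interpolation manifolds. Put $\alpha=\|\varphi_k\|+\eps$, and evaluate all kernels at $z_k$.

Both networks have residual $\varphi_k$. Inside tubular neighborhoods of the manifolds, they are therefore within $O(\alpha)$ of their projections. The steps below have size $O(\alpha)$. By induction, for large $\Lambda$, both networks stay in these neighborhoods during the period considered in Lemma~\ref{lem:avg}.

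\emph{The fast variable.} Within a block,
\[
e_{j+1}=(I-\eta K_g)e_j+\eta\eps K_g\xi_j+O(\alpha^2).
\]
Thus $A=(I-\eta K_g)^s$, which is a strict contraction near the solution. In the rest of the proof, expectations refer to the stationary linear recursion with $\eps=1$. Its covariance is $C=\eta K_g(2I-\eta K_g)^{-1}$.

\emph{The teacher.} Apply Lemma~\ref{lem:step} to $G$, with $\iota=0$,
\[
u=K_g^{-1}e_j+O(\alpha^2),\qquad v=-\eta(e_j-\eps\xi_j),\qquad r=-\eta^2\eps^2\nabla R_g+O(\alpha^3).
\]
The leading terms satisfy $\E[vu^\top]=-\eta CK_g^{-1}=-\frac{\eta^2}2(I-\frac\eta2K_g)^{-1}$. By \eqref{eq:T}, the mean displacement over a block is $s\eta^2$ times the right-hand side of \eqref{eq:tflow}.

\emph{The student.} Since $F$ is a submersion near $\theta_k$, the constraint set in \eqref{eq:student} has a point within $O(\alpha)$ of $\tilde\theta_k$. Every minimizer is at least that close. The Lagrange condition gives $\theta_{k+1}=\tilde\theta_k+J(\theta_{k+1})^\top v$ with $v=O(\alpha)$. So Lemma~\ref{lem:step} applies with $\iota=1$ and $r=\tilde\theta_k-\theta_k$. The constraints at steps $k$ and $k+1$ give
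\[
u=K_f^{-1}\varphi_k+O(\alpha^2),\qquad u+v=K_f^{-1}\varphi_{k+1}+O(\alpha^2).
\]
By \eqref{eq:sigma}, $\E[(\varphi_{k+1}-\varphi_k)\varphi_{k+1}^\top]=C(I-A)=\frac12s\eta^2\Sigma$. Hence the leading terms satisfy
\[
\E[v(u+v)^\top]=\tfrac12s\eta^2K_f^{-1}\Sigma K_f^{-1}.
\]
This matrix is symmetric. By \eqref{eq:T} and $d(K^{-1})=-K^{-1}(dK)K^{-1}$, its image under $\mathcal T$ is $-\frac14s\eta^2\nabla_\theta\Tr(K_f^{-1}\Sigma)$. The mean displacement is therefore $s\eta^2$ times the right-hand side of \eqref{eq:sflow}.

Up to $O(\alpha^3)$, both displacements are quadratic forms in $\varphi_k$ and $\eps$ times the block's noise. This includes the regularizer terms, because a sign vector has constant norm. The coefficients are smooth near the solution. Lemma~\ref{lem:avg} now gives the theorem, after rescaling time by $s\eta^2$. \qed

\subsection{Proof of Prop.~\ref{prop:transfer}}

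As $\eta\to0$, the vector field of \eqref{eq:sflow}--\eqref{eq:tflow} converges locally uniformly, with its derivatives, on the set where both kernels are invertible. In the limit, $\Sigma=K_g(\vartheta)^2$, and the teacher follows the gradient flow of $\frac14\Tr K_g+R_g$ on its manifold.

If the trace is constant and $\kappa=0$, this flow is at rest. In general its objective decreases, so $\kappa\|\vartheta(t)-\vartheta_0\|^2\le\frac14\Tr K_g(\vartheta_0)$ for all $t$. Thus $\vartheta(t)\to\vartheta_0$ uniformly as $\kappa\to\infty$. The first claim follows from the continuous dependence of solutions on the vector field and from Thm.~\ref{thm:law}. The last claim is \eqref{eq:identity} with $\Sigma=K_g^2$. \qed

\subsection{Proof of Prop.~\ref{prop:temp}}

Work in a compact neighborhood of the limiting path on which $M=H^\top H+\lambda I\succeq cI$ for some $c>0$. Put $\alpha=\tau a$ and $\ell_k(w,\alpha)=\frac12\|H\alpha-Y_k\|^2+\frac\lambda2\|\alpha\|^2$. During the $k$-th checkpoint,
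\[
\dot\alpha=-M(\alpha-\alpha^*),\qquad\alpha^*=M^{-1}H^\top Y_k,\qquad\dot w=-\tau^{-2}\nabla_w\ell_k.
\]
So $\alpha$ stays bounded and $\dot w=O(\tau^{-2})$. At time $u$ after a change of checkpoint, $\|\alpha-\alpha^*\|=O(e^{-cu}+\tau^{-2})$.

Since $\min_\alpha\ell_k=\frac12\Psi_\lambda(w;Y_kY_k^\top)$, we have $\nabla_w\ell_k(w,\alpha^*)=\frac12\nabla\Psi_\lambda(w;Y_kY_k^\top)$. Integrating over one checkpoint, the weights $w_k$ at time $k\tau$ satisfy
\[
w_{k+1}-w_k=-\frac1{2\tau}\nabla\Psi_\lambda(w_k;Y_kY_k^\top)+O(\tau^{-2}).
\]
The function $\Psi_\lambda$ is linear in its second argument. The sums $\sum_{j<k}(Y_jY_j^\top-S)$ are $o(\tau)$ uniformly in $k\le T\tau$, and $(w_k)$ has total variation $O(1)$ on this range. By summation by parts, replacing each $Y_kY_k^\top$ by $S$ changes the accumulated increments by $o(1)$. Gronwall's inequality gives the claim, and shows that $w$ stays in the neighborhood. \qed

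\subsection{Proof of Thm.~\ref{thm:deep}}

Let $n_0=d+Lm$. Let $\sigma_\ell$ be the $\ell$-fold iterate of $\tanh$, with $\sigma_0(t)=t$. For $1\le\ell\le L+1$, put $\psi_\ell=\sigma_L'/\sigma_{\ell-1}'$. Each $\sigma_\ell$ is odd. Each $\psi_\ell$ is even with $\psi_\ell(0)=1$, and is nonconstant for $\ell\le L$. We write $x^j$ for the coordinates of $x$.

\emph{Step 1: each of the families $(\sigma_\ell)_{\ell=0}^L$ and $(\sigma_\ell/\sigma_\ell')_{\ell=0}^L$ is linearly independent.}
Substitute $u=\tanh t$ in a linear relation. For $|u|<1$ we obtain, respectively,
\[
c_0\operatorname{artanh}u+\sum_{\ell\ge1}c_\ell\sigma_{\ell-1}(u)=0,\qquad
c_0(1-u^2)\operatorname{artanh}u+\sum_{\ell\ge1}c_\ell\frac{\sigma_{\ell-1}(u)}{\sigma'_{\ell-1}(u)}=0.
\]
Both sums are analytic on $\R$. The functions multiplying $c_0$ have unbounded derivative as $u\to1$. So $c_0=0$, the sums vanish on $\R$, and the claim follows by induction on $L$.

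\emph{Step 2: one explicit network.}
Let $w^\circ$ be given by $W_1=[I\ 0]$ and $W_2=\dots=W_L=I$. At $w^\circ$, the $j$-th feature is $\sigma_L(x^j)$. To first order, the entry $(W_\ell)_{jk}$ affects only this feature, with derivative $\psi_\ell(x^j)\sigma_{\ell-1}(x^k)$.

Fix $j\le m$. We claim that the $n_0$ functions
\begin{equation}\label{eq:family}
\psi_\ell(x^j)\,\sigma_{\ell-1}(x^k),\qquad(\ell=1,\ k\le d)\ \text{ or }\ (2\le\ell\le L+1,\ k\le m),
\end{equation}
are linearly independent. Those with $\ell=L+1$ are the features themselves. A function with index $k$ is odd in $x^k$ and even in every other coordinate, so a linear relation splits according to $k$. For $k\ne j$, set $x^j=0$ and use the first family of Step 1. For $k=j$, divide by $\sigma_L'$ and use the second family. This proves the claim.

By analyticity, for almost every choice of $n_0$ inputs, the evaluation matrix of \eqref{eq:family} is invertible for every $j$. Then $H=H(w^\circ)$ has rank $m$. Let $\Pi$ be the projection onto its column space. The $j$-th column of a variation $\delta H$ is a combination of the functions \eqref{eq:family} with $\ell\le L$. Therefore
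\begin{equation}\label{eq:inj}
(I-\Pi)\,\delta H=0\quad\Longrightarrow\quad\delta w=0.
\end{equation}

\emph{Step 3: generic immersion.}
On the first $n_0$ inputs, let $\Phi(\theta)=(F,K_f)$ in case (a). In case (b), let $\Phi(\theta)=(F,\Pi)$, defined where $H$ has rank $m$. We show that $D\Phi$ is injective at $w=w^\circ$, $a=0$.

There $\delta F=H\delta a$, so $\delta F=0$ forces $\delta a=0$. Since $K_f=HH^\top+O(\|a\|^2)$, we have $(I-\Pi)\delta K_f=(I-\Pi)\delta H\,H^\top$. Differentiating $\Pi H=H$ gives $\delta\Pi\,H=(I-\Pi)\delta H$. By \eqref{eq:inj}, each of $\delta K_f=0$ and $\delta\Pi=0$ forces $\delta w=0$.

A maximal minor of $D\Phi$, multiplied in case (b) by a power of $\det H^\top H$, is analytic in the weights and inputs. One such minor is not identically zero. So for almost all inputs, $\Phi$ is an immersion outside a null set $\mathcal Z\subset\R^p$. Likewise, $H_g$ has rank $m$ on these inputs for almost every teacher.

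\emph{Step 4: $K_g\succ0$.}
At $w=w^\circ$ and $a=(1,\dots,1)^\top$, the $p$ partial derivatives of $f$ are the functions $\sigma_L(x^k)$ and $\psi_\ell(x^j)\sigma_{\ell-1}(x^k)$ with $\ell\le L$. A linear relation among them again splits according to $k$. Differentiating the $k$-th part in $x^j$, for $j\ne k$, gives $\sum_\ell c_{\ell jk}\psi_\ell'(x^j)\sigma_{\ell-1}(x^k)=0$. By Step 1 and $\psi_\ell'\not\equiv0$, these coefficients vanish. The remaining terms belong to a single family \eqref{eq:family}, so their coefficients vanish too.

By analyticity, the $p$ partial derivatives are linearly independent for almost every teacher. For $n\le p$, it follows that $K_g\succ0$ for almost all teachers and inputs.

\emph{Step 5: global minimizers.}
The map $\Phi$ is locally Lipschitz, so $\Phi(\mathcal Z)$ has zero $p$-dimensional Hausdorff measure. Outside $\mathcal Z$ it is locally bi-Lipschitz, so $\Phi^{-1}(\Phi(\mathcal Z))$ is null. For a teacher outside this set, every point of the fiber $\mathcal F=\Phi^{-1}(\Phi(\vartheta_0))$ is an immersion point, and hence isolated in $\mathcal F$. Thus $\mathcal F$ is countable.

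For each $\theta\in\mathcal F$ with $f_\theta\ne g$, the set $\{x:f_\theta(x)=g(x)\}$ is null. Almost every $x_{n_0+1}$ avoids all these sets.

Now use all $n$ inputs. Both objectives are nonnegative and vanish at the teacher. Let $\Pi_g$ be the projection onto the column space of $H_g$, and let $\lambda_m(S)>0$ be the smallest nonzero eigenvalue of $S$. Then
\begin{equation}\label{eq:growth}
\mathcal D(K_f,K_g)\ge\frac{\|K_f-K_g\|_F^2}{\|K_f\|},\qquad\Psi_0\ge\lambda_m(S)\Tr\big((I-\Pi)\Pi_g\big)=\frac{\lambda_m(S)}2\|\Pi-\Pi_g\|_F^2.
\end{equation}
A global minimizer therefore has the teacher's kernel in case (a), and the teacher's column space in case (b). In both cases it fits all the labels. Restricting to the first $n_0$ inputs shows that it lies in $\mathcal F$. Since it agrees with $g$ at $x_{n_0+1}$, it computes $g$.

\emph{Step 6: attraction.}
At a global minimizer, $\Phi$ is an immersion. So is its analogue on all $n$ inputs, of which $\Phi$ is locally a smooth function. In case (b), the map $w\mapsto\Pi$ is an immersion as well. Indeed, if $\delta\Pi=0$, then $\delta H\,a$ lies in the column space of $H$, so some $\delta a$ makes $\delta F=0$, and this forces $\delta w=0$.

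By \eqref{eq:growth}, each objective grows at least quadratically in the distance to the minimizer, locally on its domain. Its Hessian there is positive definite, which gives local exponential convergence. \qed

\subsection{Proof of Thm.~\ref{thm:quad}}

Let $X$ have rows $x_i^\top$, and put $M=WW^\top$ and $N=VV^\top$. Since $\nabla_Wf(x)=xx^\top W$, the NTK matrix is the Hadamard product
\[
K_f=\mathcal K(M)=(XX^\top)\circ(XMX^\top).
\]
The map $\mathcal K$ is linear, and the assumptions on the inputs make it injective.

Let $\mathcal C=\{M\succeq0:x_i^\top Mx_i=2g(x_i)\text{ for all }i\}$. On $\mathcal C$, the trace of $\mathcal K(M)$ is constant. By the Schur product theorem, $\mathcal K(M)\succeq\lambda_{\min}(XX^\top)\diag(2Y)\succ0$. Both facts also apply to the teacher. The second claim of the theorem therefore follows from the first and Prop.~\ref{prop:transfer} with $\kappa=0$.

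The function $\Psi(M)=\Tr(\mathcal K(M)^{-1}K_g^2)$ is convex on $\mathcal C$. By \eqref{eq:identity} and the constancy of the trace, $\Psi(M)-\Psi(N)=\mathcal D(\mathcal K(M),K_g)$. So $N$ is its unique minimizer.

The normal space of $\{F=Y\}$ is spanned by the matrices $x_ix_i^\top W$. Hence \eqref{eq:frozen} reads
\[
\dot W=-S_tW,\qquad S_t=\tfrac12\nabla\Psi(M)-\sum_i\nu_i(W)\,x_ix_i^\top,
\]
where $S_t$ is symmetric and the multipliers $\nu_i$ are continuous. In particular, $W(t)$ has rank $d$ for all $t$.

The manifold $\{F=Y\}$ is compact and analytic. The gradient flow of an analytic function on such a manifold converges to a critical point~\citep{loj}. Thus $W(t)\to W_\infty$ and $S_t\to S_\infty$, with $S_\infty W_\infty=0$.

We show that $S_\infty\succeq0$. Otherwise, let $\Pi\neq0$ project onto its negative eigenspace, where the eigenvalues are at most $-\mu<0$. Choose $t_0$ with $\|S_t-S_\infty\|\le\mu/4$ for $t\ge t_0$. By full rank, there is a vector $c$ such that $v(t)=W(t)c$ is nonzero and lies in the range of $\Pi$ at $t=t_0$. Put $q=\|\Pi v\|^2-\|(I-\Pi)v\|^2$. While $q>0$, we have $\|v\|^2\le2\|\Pi v\|^2$, and so
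\[
\dot q=-2v^\top(2\Pi-I)S_tv\ge2\mu\|\Pi v\|^2-\tfrac\mu2\|v\|^2\ge\mu q.
\]
Then $q\to\infty$, which contradicts the boundedness of $W(t)$.

Finally, $M_\infty=W_\infty W_\infty^\top$ and $N$ satisfy the same linear constraints. By convexity,
\[
\Psi(N)-\Psi(M_\infty)\ge\langle\nabla\Psi(M_\infty),N-M_\infty\rangle=2\langle S_\infty,N-M_\infty\rangle=2\langle S_\infty,N\rangle\ge0.
\]
Hence $M_\infty=N$. \qed

\subsection{Proof of Thm.~\ref{thm:gd}}

We use two standard facts. A $1$-Lipschitz function on the unit sphere of $\R^d$, or on $SO(d)$ with the Frobenius metric, deviates from its mean by more than $u$ with probability at most $2e^{-\Omega(du^2)}$~\citep{meckes}. The singular values of an $r\times r'$ standard Gaussian matrix with $r\ge r'$ lie within $\sqrt{r'}+u$ of $\sqrt r$, except with probability $2e^{-u^2/2}$~\citep{davidson}.

Put $h=2\eta=d^{-1/2}$, $\gamma=\sqrt{(\log d)/d}$ and $N=V_0V_0^\top$. For a square matrix, $\diag$ denotes its diagonal part. Let $\Delta=\diag(N)$. Let $T=c_0\log d$, where the constant $c_0\le1/8$ is fixed in Step 4.

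\emph{Step 1: a reference flow.}
Let $U_t$ solve Oja's equation $\dot U=(I-UU^\top)NU$, starting from $U_0$. Its columns stay orthonormal and span the range of $e^{tN}U_0$. The principal angles $\omega_j$ between the ranges of $U_t$ and $V_0$ therefore satisfy $\tan\omega_j(t)=e^{-t}\tan\omega_j(0)$.

Write $U_0=\Omega(\Omega^\top\Omega)^{-1/2}$ with $\Omega$ standard Gaussian, and let $r=\lceil me^{-T/2}\rceil$. With probability $1-o(1)$, we have $\|\Omega\|\le3\sqrt m$, and the first $m-r$ columns of $V_0^\top\Omega$ have least singular value at least $r/(4\sqrt m)$. By interlacing, all but $r$ of the angles then have $\cos\omega_j(0)\ge r/(12m)$. Hence
\begin{equation}\label{eq:oja}
\|U_TU_T^\top-N\|_F^2=2\sum_j\sin^2\omega_j(T)\le2r+288\,me^{-T}=O(d^{1-c_0/2}).
\end{equation}

The matrices $N$, $U_0U_0^\top$ and $\dot U_tU_t^\top$ have norm at most $1$, and traces $d/2$, $d/2$ and $0$. Their laws are invariant under orthogonal conjugation. The last one is $O(1)$-Lipschitz in $t$. Apply concentration on the sphere, with a union bound over the coordinates and a time grid of mesh $1/d$. With probability $1-o(1)$,
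\begin{equation}\label{eq:diag}
\|\Delta-\tfrac12I\|+\|W_0-U_0\|+\sup_{t\le T}\|\diag(\dot U_tU_t^\top)\|=O(\gamma).
\end{equation}
From now on, fix $V_0,U_0$ satisfying \eqref{eq:oja} and \eqref{eq:diag}.

\emph{Step 2: slow and fast variables.}
The predictions of $(W,b)$ at $\pm e_i$ are $q_i\pm l_i$, where $q_i=\frac12((WW^\top)_{ii}+\|b\|^2)$ and $l=Wb$. For targets $\hat q_i\pm\hat l_i$, a gradient step is
\[
W'=W-h\big[\diag(q-\hat q)W+(l-\hat l)b^\top\big],\qquad b'=b-h\big[\mathbf 1^\top(q-\hat q)\,b+W^\top(l-\hat l)\big].
\]
The labels are $q^*_i=\Delta_{ii}/2$ and $l^*=0$. Write $W=(I+\diag a)Z$ with $\diag(ZZ^\top)=\Delta$, and put $\mathcal P_Z[E]=E-\Delta^{-1}\diag(EZ^\top)Z$. Let $O_j$ denote terms of order $j$ in $(a,b,\hat q-q^*,\hat l)$, with constants polynomial in $d$. We have $q-q^*=\Delta a+O_2$. The term $\diag(q-\hat q)W$ only rescales rows, so
\begin{align*}
a'&=a-h\big(\Delta a-(\hat q-q^*)\big)+O_2,\\
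b'&=b-hZ^\top(Zb-\hat l)+O_2,\\
Z'&=Z-h\,\mathcal P_Z\big[(Zb-\hat l)b^\top\big]+O_3.
\end{align*}

Denote the student's variables by $(Z,a,b)$ and the teacher's by $(V,a_g,b_g)$. The teacher's targets are $\hat q-q^*=\eps\xi^+$ and $\hat l=\eps\xi^-$. Here $\xi^\pm$ are the even and odd parts of the noise, each with covariance $I/2$. The student's targets are $\hat q-q^*=\Delta a_g$ and $\hat l=Vb_g$, up to second-order terms. Rounding them to precision $\eps^2$ only adds to those terms.

This is the setting of Lemma~\ref{lem:avg}, with $z=(V,Z)$, $\varphi=(a_g,a,b_g,b)$ and $|z|=\max(\|V\|,\|Z\|)$. The matrix $A$ is block diagonal, with blocks $I-hE_1$ and $I-hE_2$, where
\[
E_1=\begin{pmatrix}\Delta&0\\-\Delta&\Delta\end{pmatrix},\qquad E_2=\begin{pmatrix}V^\top V&0\\-Z^\top V&Z^\top Z\end{pmatrix}.
\]
Let $\mathcal N$ be the set of $z$ within $1/10$ of the curve $(V_0,U_t)$. On $\mathcal N$, both $E_i$ have norm $O(1)$ and symmetric part at least $I/6$. So $\|A\|\le1-h/10$ for large $d$, and we may take $\Lambda=\mathrm{poly}(d)$.

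\emph{Step 3: the averaged field.}
The stationary covariance of $(b_g,b)$ is $h\Gamma$, where
\[
\Gamma=h\sum_{j\ge0}(I-hE_2)^jD_0\big((I-hE_2)^j\big)^\top,\qquad D_0=\begin{pmatrix}V^\top V/2&0\\0&0\end{pmatrix}.
\]
Both $h\sum_j(1-h/10)^{2j}$ and $h^2\sum_jj(1-h/10)^{2j-1}$ are $O(1)$. So $\Gamma$ and its derivative in $z$ are bounded on $\mathcal N$ by absolute constants, in operator norm. In the time variable $t=k\eps^2h^2/8$, the averaged equation is
\begin{equation}\label{eq:avg}
\dot V=-8\,\mathcal P_V[V\Gamma_{11}],\qquad\dot Z=8\,\mathcal P_Z[V\Gamma_{12}-Z\Gamma_{22}].
\end{equation}
On $\mathcal N$, the derivative of its right-hand side is bounded for $|\cdot|$ by an absolute constant $L_1\ge1$.

The matrix $\Gamma$ solves $E_2\Gamma+\Gamma E_2^\top-hE_2\Gamma E_2^\top=D_0$, and the series shows that the solution operator has norm $O(1)$. When $V^\top V=Z^\top Z=I$, direct multiplication shows that
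\[
\Gamma^0=\frac18\begin{pmatrix}2I&V^\top Z\\Z^\top V&Z^\top VV^\top Z\end{pmatrix}
\]
satisfies $E_2\Gamma^0+\Gamma^0E_2^\top=D_0$. Hence $\Gamma=\Gamma^0+O(h)$ at such points.

Note that $\mathcal P_{V_0}[V_0]=0$. By \eqref{eq:diag}, the right-hand side of \eqref{eq:avg} at $(V_0,U_t)$ is therefore
\[
\big(0,\ \mathcal P_{U_t}[\dot U_t]\big)+O(h)=(0,\dot U_t)+O(\gamma).
\]

\emph{Step 4: conclusion.}
Take $c_0=1/(8L_1)$, so that $e^{L_1T}=d^{1/8}$, and take $c'=8c_0$. By Gronwall's inequality, the solution of \eqref{eq:avg} from $(V_0,W_0)$ stays within $O(\gamma d^{1/8})$ of $(V_0,U_t)$ on $[0,T]$.

Apply Lemma~\ref{lem:avg} with $\delta=1/d$, horizon $8T/h^2$ and $L_0=L_1h^2/8$. Then $C_*=\mathrm{poly}(d)$. For $\eps=d^{-C}$ with $C$ large, the final iterate has $\|Z-U_T\|\le d^{-1/4}$ and $\|\varphi\|\le d^{-2}$. Together with \eqref{eq:oja}, this gives $\|ZZ^\top-N\|_F^2=O(d^{1-c_0/2})$.

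The matrix $ZZ^\top-N$ has zero diagonal, so the network $(Z,0)$ has risk $\frac12\|ZZ^\top-N\|_F^2$. For signs $\zeta,\zeta'$, its NTK entry at $(\zeta e_i,\zeta'e_j)$ is $\Delta_{ij}+\zeta\zeta'(ZZ^\top)_{ij}$. Its kernel therefore differs from $K_g(\vartheta_0)$ by $2\|ZZ^\top-N\|_F$ in Frobenius norm, while $\|K_g(\vartheta_0)\|_F\ge2\|N\|_F=\sqrt{2d}$. Restoring $a$ and $b$ changes the risk and the kernel by $o(1)$. Both claims follow with $c=c_0/5$. \qed

\subsection{Proof of Prop.~\ref{prop:offline}}

(i) Let $p$ denote the number of parameters in either case. On an open set of full measure, the map from parameters to functions is locally injective. This is clear for quadratic teachers, and follows from Step 4 of the proof of Thm.~\ref{thm:deep} for tanh teachers. After removing a further closed null set, the analytic map from parameters to labels has constant rank, which is at most $n<p$.

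In local coordinates, the fibers of the label map are parallel affine subspaces of positive dimension. An offline method returns one function on each fiber, so it is correct at no more than one point of that fiber in the chart. Fubini's theorem gives the claim.

(ii) The labels determine, and are determined by, $\diag(N)$. Conjugating $N$ by a diagonal sign matrix preserves both its law and its diagonal. Hence $\E[N\mid\diag(N)]=\diag(N)$. The posterior mean minimizes the expected risk, which is thus at least
\[
\tfrac12\E\|N-\diag(N)\|_F^2=\tfrac12\big(d/2-d\,\E N_{11}^2\big)=d/8-O(1).
\]
Here we used that $N_{11}$ has the $\mathrm{Beta}(d/4,d/4)$ distribution.

For the second claim, write $N=ON_0O^\top$, with $N_0$ a fixed projection of rank $m$ and $O$ uniform on $SO(d)$. For a fixed predictor $f$ of finite risk, $\sqrt{\mathcal R(f)}$ is a $\sqrt2$-Lipschitz function of $O$. Its second moment is at least $\frac12\E\|N-I/2\|_F^2=d/8$. By concentration, $\mathcal R(f)\le d/16$ with probability $e^{-\Omega(d^2)}$. Once its internal randomness is fixed, the method has at most $2^{nB}$ possible outputs. A union bound completes the proof. \qed

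\end{document}
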